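\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\density}{density}
\DeclareMathOperator{\excess}{excess}

\title{Graphons of Line Graphs of Hypergraphs:\\
A Square-Root Threshold and Complete Positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which graphons become available when the line graph method for sparse
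graphs is extended to hypergraphs. For graphs, the only limits are disjoint
clique graphons. We show that this remains true for hypergraphs with $m$ edges,
bounded codegree and rank $o(\sqrt m)$, and that $\sqrt m$ is the exact
threshold. Above it, hypergraphs of codegree two attain every graphon. Linear
hypergraphs behave differently. For any rank bound that is at least
$m^{2/3}\log m$ and is $o(m)$, their line graph limits are exactly the
\textit{completely positive} graphons. The proof constructs clique
decompositions with polynomially large cliques, using the Chinese remainder
theorem and parabolas over a finite field. If $o(m^2)$ violations of linearity
are allowed, the same characterization holds all the way down to the threshold.
\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper we determine how far the line graph method of \citet{KO24} must
be stretched before it produces new limits. They observed that a sparse graph
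can have a dense line graph, and showed that this happens exactly when the
degrees satisfy their square-degree property. The graphon of the line graph can
then serve as a model of the sparse graph. The supply of models is small,
however. A non-zero limit needs a hub that meets a positive fraction of all
edges, and every limit is a disjoint union of cliques \citep{Janson}.
Kandanaarachchi and Ong close by asking what a transformation must be like if
it is to reveal other structures.

Our starting point is that the line graph cuts a graph into copies of $K_2$ and
records which copies meet. We can instead cut it into edge-disjoint complete
subgraphs with up to $r$ nodes. Such a decomposition is a \textit{linear
hypergraph} of rank at most $r$, and the intersection graph of its $m$ pieces
is its line graph. At $r=2$ only disjoint clique graphons occur. At $r=m$ every
graph on $m$ vertices is a line graph, so every graphon occurs. We study what
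happens in between.

Our results are summarised in Figure~\ref{fig:summary}. The first is a lower
bound: nothing new appears until the rank is of order $\sqrt m$, and this order
is best possible. The main result is a construction. It shows that at rank
$m^{2/3}\log m$, linear hypergraphs attain every completely positive graphon.
These include all graphons of the form $\int f_t(x)f_t(y)\,d\mu(t)$ with
$f_t\geq0$, such as $xy$, $\min(x,y)$ and $e^{-(x-y)^2}$. No further graphon
appears until the rank is of order $m$.

\begin{figure}[!ht]
\centering\small
\begin{tabular}{lccc}
\toprule
Rank bound $r=r(m)$ & Linear & Almost linear & Codegree $\leq2$\\
\midrule
$2\leq r\ll\sqrt m$ & DC & DC & DC\\
$\sqrt m\ll r\ll m$ & more than DC, within CP & CP & all\\
$m^{2/3}\log m\leq r\ll m$ & CP & CP & all\\
\bottomrule
\end{tabular}
\caption{The limits of line graphs of hypergraphs with $m$ edges. DC and CP
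denote the disjoint clique graphons and the completely positive graphons, and
$a\ll b$ means $a=o(b)$. The entries are proved in Corollary~\ref{cor:below},
Proposition~\ref{prop:nets} and Theorems~\ref{thm:necessary}, \ref{thm:main}
and~\ref{thm:codegree}.}
\label{fig:summary}
\end{figure}

One entry is left incomplete. For exactly linear hypergraphs we do not know
whether the exponent $2/3$ can be lowered to $1/2$. We show that it can for
\textit{almost linear} hypergraphs, which have codegree two and only $o(m^2)$
repeated intersections.

Section~\ref{sec:notation} contains the background and earlier work. We prove
the lower bound and its sharpness in Section~\ref{sec:below}, and characterize
the limits for linear hypergraphs in Section~\ref{sec:linear}.
Section~\ref{sec:codegree} treats codegree two.

\section{Notation and Preliminaries}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$. To keep the two settings apart, hypergraphs have
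\textit{nodes} and their line graphs have \textit{vertices}.

\subsection{Hypergraphs and their line graphs}\label{sec:hypergraphs}

A hypergraph $\G$ consists of a finite set of nodes and $m$ distinct non-empty
sets of nodes, called edges. Its line graph $H=L(\G)$ is the simple graph whose
vertices are the edges of $\G$, two being adjacent when they intersect. The
degree of a node is the number of edges containing it. We list the degrees as
$d_1\geq d_2\geq\cdots$, followed by zeros. In a sequence $\{\G_m\}_m$ the index
is the number of edges and tends to infinity, and $H_m=L(\G_m)$.

\begin{definition}[\bf Rank, codegree and excess]
The \textbf{rank} of $\G$ is the largest size of an edge. For $\lambda\geq1$,
we say that $\G$ has \textbf{codegree} at most $\lambda$ if any two distinct
nodes lie in at most $\lambda$ common edges. It is \textbf{linear} if this
holds with $\lambda=1$. Its \textbf{excess} is
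\[
\excess(\G)=\sum_{\{e,f\}}\max\{|e\cap f|-1,\,0\},
\]
summed over pairs of distinct edges, so $\G$ is linear exactly when its excess
is zero. A sequence $\{\G_m\}_m$ is \textbf{almost linear} if it has codegree
at most $2$ and excess $o(m^2)$.
\end{definition}

It is convenient to describe $\G$ from inside its line graph. The edges through
a node $v$ form a clique $B_v$ of $H$, which we call the \textit{block} of $v$.
Conversely, take an indexed family of subsets (blocks) of a set $V$ of $m$
vertices. Suppose each vertex lies in at most $\rho$ blocks, and blocks with
different indices share at most $\lambda$ vertices. Add the $m$ singletons as
further blocks, and assign to each vertex the set of blocks containing it.
These sets are the edges of a hypergraph of rank at most $\rho+1$ and codegree
at most $\lambda$. Two vertices are adjacent in its line graph when they share
a block, and the hypergraph is linear when no two vertices share two blocks.
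All our constructions are given in this form.

\subsection{Graphons}

We follow \citet{Borgs} and \citet{Lovasz}. A graphon is a symmetric measurable
function $U:[0,1]^2\to[0,1]$. The empirical graphon $U_H$ of a graph on $m$
vertices is its adjacency matrix drawn as a step function with steps of length
$1/m$. The cut norm is
$\lVert U\rVert_\square=\sup_{S,S'}|\int_{S\times S'}U|\leq\lVert U\rVert_1$,
and $\delta_\square$ is the cut distance, in which we also take the infimum
over measure preserving relabelings. We write $H_m\to U$ if
$\delta_\square(U_{H_m},U)\to0$, and call $\{H_m\}_m$ dense if
$\liminf\density(H_m)>0$, where $\density(H)=|E(H)|/\binom m2$.

We use three standard facts. If $H_m\to U$, the vertices can be labeled so that
$\lVert U_{H_m}-U\rVert_\square\to0$. Every graphon is the limit of a sequence
with one graph of each order. Adding $o(m)$ isolated vertices moves a graph on
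$m$ vertices by $o(1)$ in cut distance.

\begin{definition}
A graphon $U$ is \textbf{attained at rank $r(m)$} if there are hypergraphs
$\G_m$, one for each sufficiently large $m$, with rank at most $r(m)$ and
$H_m\to U$.
\end{definition}

Our constructions work for every large $m$, while our lower bounds also apply
to sequences that skip values of $m$.

A mass-partition is a sequence $\bm p$ with $p_1\geq p_2\geq\dots\geq0$ and
$\sum_jp_j\leq1$. Its \textit{disjoint clique graphon} is
$W_{\bm p}=\sum_j\bm1_{I_j\times I_j}$, where the $I_j$ are disjoint intervals
of lengths $p_j$.

\begin{theorem}[\citealp{Janson}, Thm 7.5]\label{thm:janson}
A sequence of disjoint unions of cliques with orders $m\to\infty$ converges to
$U$ if and only if there is a mass-partition $\bm p$ such that
$\delta_\square(U,W_{\bm p})=0$ and, for each $j$, the $j$th largest clique has
$(p_j+o(1))m$ vertices.
\end{theorem}

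\subsection{Completely positive graphons}\label{sec:cp}

A matrix is completely positive if it is a finite sum of matrices $vv^\top$ in
which $v$ has non-negative entries. The completely positive $s\times s$
matrices form a closed convex cone \citep{Berman}.

\begin{definition}\label{def:cp}
A graphon $U$ is \textbf{completely positive} if the matrix
$\big(\int_{S_i\times S_j}U\big)_{i,j}$ is completely positive for every
partition of $[0,1]$ into finitely many measurable sets $S_1,\dots,S_s$.
\end{definition}

Since the cone is closed and convex, every graphon
$\int f_t(x)f_t(y)\,d\mu(t)$ with $f_t\geq0$ is completely positive. This
covers the disjoint clique graphons, the constants and the examples in the
introduction.

The condition is strictly stronger than positive semidefiniteness. For a
standard example, index a matrix by $\mathbb Z/5$, and put $1$ on the diagonal,
$3/5$ in the positions $(i,i\pm1)$ and $0$ elsewhere. Its eigenvalues
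$1+\frac65\cos(2\pi j/5)$ are positive. In a completely positive
representation each $v$ would be supported on two consecutive indices, so that
$\sum_iv_i^2\geq2\sum_iv_iv_{i+1}$. Summing over $v$ would give $5\geq6$.

\subsection{Related work}

\subsubsection{Line graph limits}
\citet[Lemma 8.2 and Thm 8.3]{Janson} identified the limits of line graphs of
graphs, by deleting $o(m^2)$ edges to leave disjoint cliques.
Section~\ref{sec:below} follows the same plan, with a bound that has the right
dependence on both $m$ and $r$. \citet{KO24,KO25} used these limits to model
sparse graphs, and related the square-degree property to the presence of a hub.
\citet{Holden} used them to study the spectra of sparse bipartite graphs. These
works concern rank two.

\subsubsection{Clique partitions and least eigenvalues}
The description of line graphs by blocks is due to \citet{Krausz}, and the
least rank of a linear hypergraph with a given line graph is essentially its
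Krausz dimension \citep{Beineke}. A line graph of a linear hypergraph of rank
$r$ has least eigenvalue at least $-r$. \citet[Thm 1.4]{Jin} proved that a
graph on $m$ vertices with least eigenvalue at least $-m^\gamma$, for a fixed
$\gamma<1/4$, is within $o(m^2)$ edits of a disjoint union of cliques. This is
the strongest earlier result we know for growing rank. It covers linear
hypergraphs with $r\leq m^\gamma$. Their exponent $1/4$ is optimal, so the
eigenvalue bound alone cannot reach $\sqrt m$.

\subsubsection{Designs}
The link between incidence matrices and complete positivity is classical
\citep{Hall,Berman}, and it gives the easy direction of our characterization.
For the converse, general packing and decomposition theorems
\citep{Haxell,Keevash} are not enough. They concern blocks of fixed size, and a
dense line graph with such blocks has rank of order $m$. Our blocks have about
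$m^{1/3}$ vertices. We build them from known ingredients: nets \citep{Bose},
Chinese remainder codes \citep[see][]{GRS}, and Wilson's use of cyclotomic
classes \citep{Wilson72}. The idea of turning a design that covers pairs
several times into a larger one that covers them once is also Wilson's
\citep{Wilson74}. We need a version whose cost is only linear in the block
size, and obtain it from parabolas.

\section{Hypergraphs with disjoint clique limits}\label{sec:below}

\subsection{Line graphs of small rank are close to disjoint cliques}

\begin{theorem}\label{thm:stability}
Let $\G$ have $m$ edges, rank at most $r$ and codegree at most $\lambda$. Then
$H=L(\G)$ can be made a disjoint union of cliques $A_1,A_2,\dots$ by deleting
at most $r\sqrt\lambda\,m^{3/2}$ edges. Moreover $|A_1|\geq|A_2|\geq\cdots$ and
\begin{equation}\label{eq:sizes}
d_j-\lambda(j-1)\leq|A_j|\leq d_j\qquad\text{for all }j .
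\end{equation}
\end{theorem}
\begin{proof}
At step $j$, choose a node $v_j$ whose block has the most vertices outside
$A_1\cup\dots\cup A_{j-1}$, and let $A_j$ consist of these vertices. Once all
vertices are used, the remaining $A_j$ are empty. The sizes $|A_j|$ do not
increase.

If $A_j\neq\emptyset$, then $v_1,\dots,v_j$ are distinct nodes of degree at
least $|A_j|$, so $|A_j|\leq d_j$. If $d_j>0$, one of the $j$ nodes of largest
degree has not been chosen before step $j$. Its block meets each earlier
$A_i\subseteq B_{v_i}$ in at most $\lambda$ vertices. This proves
\eqref{eq:sizes}.

We delete all edges of $H$ between $A_i$ and $A_j$ for $i<j$. Put
$\beta=\sqrt{\lambda m}$, call $A_i$ large if $|A_i|>\beta$, and let $\alpha m$
be the number of vertices in large sets. If $A_i$ is not large, every block has
at most $\beta$ unused vertices at step $i$. Each vertex of $A_i$ then has at
most $r\beta$ neighbours in later sets. This accounts for at most
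$(1-\alpha)mr\beta$ deleted edges.

There are at most $\alpha m/\beta$ large sets $A_i$. A vertex of a later set is
not in $B_{v_i}$, so each of its blocks meets $A_i$ in at most $\lambda$
vertices. This accounts for at most
$(\alpha m/\beta)\cdot mr\lambda=\alpha mr\beta$ deleted edges. The total is at
most $mr\beta$.
\end{proof}

Hence the theory for graphs carries over unchanged to rank $o(\sqrt m)$.

\begin{corollary}\label{cor:below}
Suppose $\G_m$ has rank at most $r$ and codegree at most $\lambda$, where
$\lambda r^2=o(m)$. Then $\{H_m\}_m$ is dense if and only if
$\liminf d_1/m>0$. It converges if and only if $d_j/m$ has a limit $p_j$ for
every $j$, and in that case $H_m\to W_{\bm p}$. In particular, for fixed
$\lambda$ and $2\leq r(m)=o(\sqrt m)$, the attained graphons are exactly the
disjoint clique graphons, up to cut distance zero.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:stability} deletes $o(m^2)$ edges. The remaining graph has
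between $\binom{d_1}2$ and $d_1m/2$ edges, which gives the first claim. By
\eqref{eq:sizes} we have $|A_j|=d_j-o(m)$ for each $j$, so
Theorem~\ref{thm:janson} gives the second. Every $W_{\bm p}$ is attained at
rank two by disjoint stars.
\end{proof}

\subsection{Dense line graphs without hubs need rank $\sqrt m$}

When there are no hubs, the second moment argument of \citet{Corradi} gives a
better constant.

\begin{lemma}\label{lem:nohub}
Suppose $\G_m$ has rank $r_m$, codegree at most a fixed $\lambda$, and
$d_1=o(m)$. Then
\[
\limsup_{m\to\infty}\density(H_m)\leq
\sqrt\lambda\,\limsup_{m\to\infty}\frac{r_m}{\sqrt m}.
\]
\end{lemma}
\begin{proof}
Fix $c>1$. Suppose $b$ blocks have more than $c\sqrt{\lambda m}$ vertices, and
let $I$ be their total size, so that $\lambda mb^2\leq I^2/c^2$. Let $n(e)$ be
the number of these blocks containing the vertex $e$. By Cauchy--Schwarz,
\[
I^2\leq m\sum_en(e)^2\leq m(I+\lambda b^2)\leq mI+I^2/c^2 ,
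\]
so $I\leq m/(1-c^{-2})$. All blocks together have size at most $r_mm$, and thus
\[
2|E(H_m)|\leq\sum_jd_j^2\leq d_1I+c\sqrt{\lambda m}\,r_mm .
\]
Divide by $m(m-1)$, let $m\to\infty$, and then let $c\to1$.
\end{proof}

\subsection{Nets attain the bounds}

Let $q$ be a prime power and $\mathcal A\subseteq\F_q$. The \textit{net graph}
with slopes $\mathcal A$ has vertex set $\F_q^2$, and joins $(x,y)$ to
$(x',y')$ when $x\neq x'$ and $(y-y')/(x-x')\in\mathcal A$. Its spectrum is
well known \citep{Bose}, and we need the following consequence.

\begin{lemma}\label{lem:net}
Let $A$ be the adjacency matrix of this graph, $J$ the all-ones matrix, and
$\alpha=|\mathcal A|/q$. Then
$|f^\top(A-\alpha J)g|\leq q\lVert f\rVert_2\lVert g\rVert_2$ for all real
vectors $f$ and $g$.
\end{lemma}
\begin{proof}
Let $\Pi_a$ average a function along the lines of slope $a$, and let
$\Pi=J/q^2$. Lines of different slopes meet exactly once, so
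$\Pi_a\Pi_{a'}=\Pi$ for $a\neq a'$. Hence
$E=\sum_{a\in\mathcal A}(\Pi_a-\Pi)$ is an orthogonal projection. From
$A=\sum_{a\in\mathcal A}(q\Pi_a-I)$ we get $A-\alpha J=qE-|\mathcal A|I$, whose
eigenvalues lie in $[-q,q]$.
\end{proof}

\begin{proposition}\label{prop:nets}
Let $0<p<1$. Linear hypergraphs attain the constant graphon $p$ at rank
$p\sqrt m+1$. Every sequence of linear hypergraphs with $H_m\to p$ has rank at
least $(p-o(1))\sqrt m$.
\end{proposition}
\begin{proof}
Let $q$ be the largest prime not exceeding $\sqrt m$, so that $q\sim\sqrt m$.
Choose $\lfloor pq\rfloor$ slopes, take the lines with these slopes as blocks,
and add $m-q^2$ isolated vertices. Lemma~\ref{lem:net} gives $H_m\to p$.

Conversely, the largest block is a clique, so
$\lVert U_{H_m}-p\rVert_\square\geq((1-p)d_1^2-d_1)/m^2$. Thus $H_m\to p$
forces $d_1=o(m)$, and Lemma~\ref{lem:nohub} applies to every subsequence.
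\end{proof}

So Corollary~\ref{cor:below} fails at rank $c\sqrt m$ for every $c>0$. Nets
also show that Theorem~\ref{thm:stability} has the right order for linear
hypergraphs throughout the range $2\leq r\leq\sqrt m$. With $m=q^2$ and $r$
slopes, the net graph has $rm(q-1)/2$ edges and no clique on more than $q$
vertices. At least $(r-1)m(\sqrt m-1)/2$ of its edges must therefore be deleted.

\section{Linear hypergraphs and completely positive limits}\label{sec:linear}

\subsection{Only completely positive graphons occur at sublinear rank}

\begin{theorem}\label{thm:necessary}
Suppose $\G_m$ has rank $r_m=o(m)$ and excess $o(m^2)$. If $H_m\to U$, then $U$
is completely positive.
\end{theorem}
\begin{proof}
Label the vertices so that $\lVert U_{H_m}-U\rVert_\square\to0$, and let $I_e$
be the interval of the vertex $e$. For each node $v$ put
$T_v=\bigcup_{e\ni v}I_e$, and let $\Phi_m=\sum_v\bm1_{T_v\times T_v}$. On
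$I_e\times I_f$ this function equals $|e\cap f|$. Therefore
\[
\lVert\Phi_m-U_{H_m}\rVert_1\leq\frac{mr_m+2\excess(\G_m)}{m^2}\to0 .
\]
For a measurable partition $S_1,\dots,S_s$, the numbers
$\int_{S_i\times S_j}\Phi_m=\sum_v|T_v\cap S_i|\,|T_v\cap S_j|$ form a
completely positive matrix. They converge to $\int_{S_i\times S_j}U$, and the
cone is closed.
\end{proof}

In particular, linear hypergraphs whose line graphs converge to a graphon that
is not completely positive have $\liminf r_m/m>0$. This applies even to the
positive semidefinite example of Section~\ref{sec:cp}.

\subsection{Templates from the Chinese remainder theorem}\label{sec:templates}

We turn to the converse. A first attempt is to cut each line of $\F_q^2$ into
blocks, using a partition of the $x$-coordinates that depends on the slope. By
transitivity, the resulting densities satisfy $U(x,x')+U(x',x'')-U(x,x'')\leq1$.
The completely positive graphon $\cos\frac\pi2(x-y)$ violates this at
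$0,\frac12,1$, so more is needed.

We proceed in two stages. First we build \textit{templates}, which cover pairs
with the right relative frequencies but cover them many times. Each term of the
completely positive representation gets its own system of moduli. Then we add a
coordinate that separates the repeated pairs.

Fix positive integers $s$ and $T$, real numbers $w_t>0$ and positive integers
$n_{ti}$, for $t\in[T]$ and $i\in[s]$, such that
\begin{equation}\label{eq:M}
M_{ij}:=\sum_{t=1}^T\frac{w_t}{n_{ti}n_{tj}}<1\qquad\text{for all }i,j\in[s].
\end{equation}
Put $n_*=\max n_{ti}$. Fix also $\eta\in(0,\frac12)$ and an integer
$\Lambda\geq2$ such that
\begin{equation}\label{eq:Lambda}
\Lambda_{ij}:=\big\lfloor(1-\eta)^{-2}\Lambda M_{ij}\big\rfloor+T\leq\Lambda
\qquad\text{for all }i,j\in[s].
\end{equation}
By \eqref{eq:M}, this holds whenever $\eta$ is small and $\Lambda$ is large.
Implied constants may depend on these fixed data.

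Let $X_1,\dots,X_s$ be disjoint sets of size $k$, and put $P_i=X_i\times[N]$
and $P=\bigcup_iP_i$. We call the elements of $P$ \textit{points}. The first
coordinate of a point $\pi$ is its \textit{column} $x(\pi)$.

\begin{lemma}\label{lem:templates}
Let $N$ be sufficiently large and $1\leq k\leq\eta N/(2s\log N)$. There is an
indexed family of templates $C_\tau\subseteq P$, with colours
$c_{ij}(\tau)=c_{ji}(\tau)\in[\Lambda_{ij}]$, such that the following hold for
all $i,j\in[s]$, including $i=j$.
\begin{enumerate}
\item A template has at most one point in each column.
\item Each point lies in $O(N)$ templates.
\item For distinct points $\pi\in P_i$ and $\pi'\in P_j$, the templates
containing both have pairwise different colours $c_{ij}$.
\item All but a fraction $2T\eta+3Tn_*/k$ of the pairs in $P_i\times P_j$ have
different columns and lie in at least $\Lambda M_{ij}-2T$ templates.
\end{enumerate}
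\end{lemma}
\begin{proof}
For each $t\in[T]$ separately, we do the following. Form
$\lfloor k/n_{ti}\rfloor$ disjoint groups of $n_{ti}$ columns in each $X_i$. A
group in $X_i$ has $n_{ti}N$ points, and there are at most $sk$ groups in all.
Give the groups distinct primes, where a group in $X_i$ receives a prime in
$[(1-\eta)n_{ti}N,\,n_{ti}N]$. This is possible because, by the prime number
theorem, each of these intervals contains at least $\eta N/(2\log N)\geq sk$
primes. In a group with prime $p$, label $p$ of the points bijectively by the
residues modulo $p$.

Let $L_t=\lfloor\Lambda w_tN^2\rfloor$. For each integer $0\leq z<L_t$, the
template $C_{(t,z)}$ takes from every group the point labeled by the residue of
$z$. Property 1 is immediate. Every prime used is at least $N/2$, so a point
lies in at most $2\Lambda w_tN+1$ templates with a given $t$. This is
property 2.

Put $D_{tij}=(1-\eta)^2n_{ti}n_{tj}N^2$, and let the colour $c_{ij}$ of the
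template $(t,z)$ be the pair $(t,\lfloor z/D_{tij}\rfloor)$. The number of
colours used is at most
\[
\sum_t\Big(\frac{L_t}{D_{tij}}+1\Big)\leq(1-\eta)^{-2}\Lambda M_{ij}+T ,
\]
so we can rename them as distinct elements of $[\Lambda_{ij}]$, in the same way
for $ij$ and $ji$. Suppose two templates of the same colour contain $\pi$ and
$\pi'$. They have the form $(t,z)$ and $(t,z')$ with $|z-z'|<D_{tij}$. The two
points lie in different groups, whose primes satisfy $p\neq p'$ and
$pp'\geq D_{tij}$. Both primes divide $z-z'$, so $z=z'$. This is property 3.

Call a pair in $P_i\times P_j$ \textit{good} if, for every $t$, its points are
labeled and lie in different groups. For a given $t$, the unlabeled points make
up a fraction at most $\eta+n_*/k$ of each $P_i$. The pairs inside one group
make up a fraction at most $n_*/k$ of $P_i\times P_j$. So the fraction of pairs
that are not good is at most $2T\eta+3Tn_*/k$. By the Chinese remainder
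theorem, a good pair lies in $C_{(t,z)}$ exactly when $z$ is in a certain
residue class modulo $pp'$. As $pp'\leq n_{ti}n_{tj}N^2$, the number of such
$z$ is at least
\[
\Big\lfloor\frac{L_t}{pp'}\Big\rfloor\geq\frac{\Lambda w_t}{n_{ti}n_{tj}}-2 .
\]
Summing over $t$ gives property 4.
\end{proof}

\subsection{Lifting templates along parabolas}\label{sec:lifting}

A template has a separate colour for each pair $\{i,j\}$. The next lemma
encodes all of these colours in $s$ field elements. It is a variant, for sums,
of the argument of \citet{Wilson72} for differences. We use Weil's bound
\citep[Thm 5.41]{Lidl}: if $\chi$ is a multiplicative character of $\F_\ell$ of
order $\Lambda>1$, and $g$ is a monic polynomial with $d\geq1$ distinct roots
that is not a $\Lambda$th power, then
$|\sum_{x\in\F_\ell}\chi(g(x))|\leq(d-1)\sqrt\ell$.

\begin{lemma}\label{lem:cyclotomy}
There is an odd prime $\ell\equiv1\pmod\Lambda$ with the following property.
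Let $K$ be the subgroup of index $\Lambda$ in $\F_\ell^\times$, with cosets
$K_1,\dots,K_\Lambda$. For every symmetric matrix $c\in[\Lambda]^{s\times s}$
there is $\theta\in\F_\ell^s$ such that $\theta_i+\theta_j\in K_{c_{ij}}$ for
all $i,j\in[s]$, including $i=j$.
\end{lemma}
\begin{proof}
By Dirichlet's theorem we can take $\ell\equiv1\pmod\Lambda$ arbitrarily large.
Let $\chi$ have order $\Lambda$, so that its kernel is $K$. Suppose that
distinct non-zero $\theta_1,\dots,\theta_{i-1}$ have been chosen. We need $x$
with $x\in2^{-1}K_{c_{ii}}$ and $x+\theta_j\in K_{c_{ij}}$ for $j<i$. These are
$i$ conditions $\chi(x+u_j)=\omega_j$, where the $u_j$ are distinct and the
$\omega_j$ are $\Lambda$th roots of unity. Except at the points $x=-u_j$, their
joint indicator is
\[
\Lambda^{-i}\sum_{\nu\in\{0,\dots,\Lambda-1\}^i}
\Big(\prod_j\omega_j^{-\nu_j}\Big)\,\chi\Big(\prod_j(x+u_j)^{\nu_j}\Big).
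\]
Sum over $x$ and apply Weil's bound to each $\nu\neq0$. There are
$\Lambda^{-i}\ell+O(s\sqrt\ell)$ solutions, uniformly in $c$ and in the earlier
choices. All solutions are non-zero. For large $\ell$ there are more than $s$
of them, so one differs from $\theta_1,\dots,\theta_{i-1}$, and we take it as
$\theta_i$.
\end{proof}

Fix this prime $\ell$, which depends only on $s$ and $\Lambda$. Let $k$ be a
power of $\ell$, put $q=\ell^sk$, and let $\Tr:\F_q\to\F_\ell$ be the trace.
Choose $\gamma_1,\dots,\gamma_s\in\F_q$ linearly independent over $\F_\ell$.
The map $x\mapsto(\Tr(\gamma_jx))_j$ is linear and onto $\F_\ell^s$, so the sets
\[
X_i=\{x\in\F_q:\ \Tr(\gamma_ix)=1\text{ and }\Tr(\gamma_jx)=0\text{ for }j\neq i\}
\]
are disjoint and have size $k$. For $\theta\in\F_\ell^s$, write
$\gamma(\theta)=\sum_j\theta_j\gamma_j$. Then
\begin{equation}\label{eq:trace}
\Tr(\gamma(\theta)x)=\theta_i\qquad\text{for all }x\in X_i .
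\end{equation}
We apply Lemma~\ref{lem:templates} with these sets as the columns.

\begin{lemma}\label{lem:lift}
There is a linear hypergraph of rank $O(Nq)$ and maximum degree at most $sk$
whose line graph has vertex set $P\times\F_q$ and the following adjacency rule.
For $\pi\in P_i$ and $\pi'\in P_j$, the vertices $(\pi,y)$ and $(\pi',y')$ are
adjacent if and only if $x(\pi)\neq x(\pi')$ and
\begin{equation}\label{eq:adjacent}
\Tr\Big(\frac{y-y'}{x(\pi)-x(\pi')}\Big)\in K_{c_{ij}(\tau)}
\quad\text{for some $\tau$ with }\pi,\pi'\in C_\tau .
\end{equation}
\end{lemma}
\begin{proof}
For each template $\tau$, let $\theta^\tau$ be given by
Lemma~\ref{lem:cyclotomy} for the matrix $(c_{ij}(\tau))$. For $h\in K$, for
$a\in\F_q$ with $\Tr a=0$, and for $b\in\F_q$, define the block
\[
B(\tau,h,a,b)=\big\{\big(\pi,\ \gamma(h\theta^\tau)\,x(\pi)^2+a\,x(\pi)+b\big):
\ \pi\in C_\tau\big\}.
\]
By Lemma~\ref{lem:templates}(1), a block has at most one vertex over each
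column, and so at most $sk$ vertices. For a block through a given vertex, there
are $O(N)$ choices of $\tau$ and $|K|\,q/\ell\leq q$ choices of $(h,a)$, and
these determine $b$. The rank is therefore $O(Nq)$.

Distinct vertices over the same column share no block. Now take $(\pi,y)$ and
$(\pi',y')$ with different columns $x\in X_i$ and $x'\in X_j$, and put
$\sigma=(y-y')/(x-x')$. Fix a template $\tau$ containing $\pi$ and $\pi'$, and
fix $h\in K$. Exactly one pair $(a,b)\in\F_q^2$ makes the polynomial in the
definition pass through $(x,y)$ and $(x',y')$, and it has
\[
a=\sigma-\gamma(h\theta^\tau)(x+x').
\]
By \eqref{eq:trace}, we have $\Tr a=0$ if and only if
$\Tr\sigma=h(\theta^\tau_i+\theta^\tau_j)$. As $h$ runs through $K$, the
right-hand side runs once through $K_{c_{ij}(\tau)}$. So $\tau$ gives exactly
one block through both vertices if $\Tr\sigma\in K_{c_{ij}(\tau)}$, and none
otherwise. This proves the adjacency rule. By Lemma~\ref{lem:templates}(3),
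different templates through $\pi$ and $\pi'$ correspond to disjoint cosets.
Hence no two vertices share two blocks, and the hypergraph is linear.
\end{proof}

\subsection{Every completely positive graphon occurs}

For a symmetric $s\times s$ matrix $M$, let $U_M$ be the step function with $s$
equal steps and values $M_{ij}$.

\begin{lemma}\label{lem:step}
Let $M$ have the form \eqref{eq:M} and let $\varepsilon>0$. For all large $m$
there is a linear hypergraph with $m$ edges, rank $O(m^{2/3}(\log m)^{1/3})$
and maximum degree at most $m^{1/3}$, whose line graph is within cut distance
$\varepsilon$ of $U_M$.
\end{lemma}
\begin{proof}
Put $\xi=(1-\eta)^{-2}-1+3T/\Lambda$. Choose $\eta$ and $\Lambda$ so that
\eqref{eq:Lambda} holds and $2\xi+2T\eta<\varepsilon/2$. This fixes $\ell$.

\textit{Choice of sizes.} Let $\kappa^3=\eta/(4s^2\ell^s)$, and let $k$ be the
largest power of $\ell$ not exceeding $\kappa(m/\log m)^{1/3}$. Put $q=\ell^sk$
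and $N=\lfloor m/(skq)\rfloor$. Both $k$ and $N$ tend to infinity, and for
large $m$,
\[
\frac N{\log N}\geq\frac{m}{2s\ell^sk^2\log m}
\geq\frac{k}{2s\ell^s\kappa^3}=\frac{2sk}\eta .
\]
So Lemmas~\ref{lem:templates} and~\ref{lem:lift} apply. The rank is
$O(Nq)=O(m/k)=O(m^{2/3}(\log m)^{1/3})$, and the maximum degree is at most
$sk\leq m^{1/3}$ for large $m$. The line graph $H$ has $skNq=m-O(m^{2/3})$
vertices, and we make up the difference with isolated vertices. It suffices to
show that $\lVert U_H-U_M\rVert_\square\leq\varepsilon/2+o(1)$ when the parts
$V_i=P_i\times\F_q$ are listed in order.

\textit{Comparison with a net.} Define $H^*\supseteq H$ by replacing
\eqref{eq:adjacent} with the condition that the trace lies in
$K_1\cup\dots\cup K_{\Lambda_{ij}}$. Take a pair $(\pi,\pi')$ as in
Lemma~\ref{lem:templates}(4). The templates through it have distinct colours,
so the number of colours in $[\Lambda_{ij}]$ that they miss is at most
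\[
\Lambda_{ij}-\Lambda M_{ij}+2T\leq\xi\Lambda .
\]
Each colour accounts for a fraction $|K|/\ell\leq1/\Lambda$ of the pairs
$(y,y')$. Allowing for the exceptional pairs $(\pi,\pi')$, we obtain
\begin{equation}\label{eq:error1}
\lVert U_H-U_{H^*}\rVert_1\leq\xi+2T\eta+3Tn_*/k .
\end{equation}

\textit{The limit of $H^*$.} Between $V_i$ and $V_j$, adjacency in $H^*$ is
read from a net graph through the map $(\pi,y)\mapsto(x(\pi),y)$. Its set of
slopes has density $\alpha_{ij}=(1-1/\ell)\Lambda_{ij}/\Lambda$. Given
$S\subseteq V_i$ and $S'\subseteq V_j$, let $f$ and $g$ count their vertices
over each element of $\F_q^2$. These vectors have at most $kq$ non-zero
entries, each at most $N$. By Lemma~\ref{lem:net}, the number of adjacent pairs
in $S\times S'$ differs from $\alpha_{ij}|S||S'|$ by at most
$q\cdot kqN^2=|V_i||V_j|/k$. Summing over $i$ and $j$ gives
\begin{equation}\label{eq:error2}
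\lVert U_{H^*}-U_\alpha\rVert_\square\leq1/k .
\end{equation}
Finally, $M_{ij}\leq\Lambda_{ij}/\Lambda\leq M_{ij}+\xi$ and
$1/\ell<1/\Lambda\leq\xi$, so $|\alpha_{ij}-M_{ij}|\leq\xi$. Together with
\eqref{eq:error1} and \eqref{eq:error2}, this gives
$\lVert U_H-U_M\rVert_\square\leq2\xi+2T\eta+o(1)$.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose $m^{2/3}\log m\leq r(m)=o(m)$. Linear hypergraphs attain a graphon $U$
at rank $r(m)$ if and only if $U$ is completely positive. The hypergraphs can
be chosen with maximum degree at most $m^{1/3}$.
\end{theorem}
\begin{proof}
Necessity is Theorem~\ref{thm:necessary}. Let $U$ be completely positive. Its
averages over the $s\times s$ grid converge to $U$ in $L^1$ as $s\to\infty$. By
Definition~\ref{def:cp}, the matrix of averages is $\sum_{t=1}^Tv_tv_t^\top$
with $T\geq1$ and $v_t\geq0$, and its entries are at most $1$. Shrink the $v_t$
slightly, so that all entries of the matrix are less than $1$. Then perturb the
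$v_t$ to vectors with positive rational entries, keeping these strict
inequalities. Writing the entries of $v_t$ with a common numerator puts them in
the form $\sqrt{w_t}/n_{ti}$. So $U$ is an $L^1$ limit of graphons $U_M$ with
$M$ as in \eqref{eq:M}.

By Lemma~\ref{lem:step}, for each $j$ there is $m_j$ such that every $m\geq m_j$
admits a linear hypergraph with $m$ edges, rank at most $m^{2/3}\log m$,
maximum degree at most $m^{1/3}$, and line graph within cut distance $1/j$ of
$U$. Take $m_1<m_2<\cdots$, and use the $j$th construction for
$m_j\leq m<m_{j+1}$.
\end{proof}

\begin{remark}
These limits come from sparse graphs that the ordinary line graph does not see.
Let $R$ be twice the rank of $\G_m$, and enlarge each edge to size $R$ with new
nodes of degree one. This leaves $H_m$ unchanged. Let $G$ be the union of the
complete graphs on the enlarged edges. It has at least $mR/2$ nodes, exactly
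$m\binom R2$ edges, and maximum degree at most $m^{1/3}(R-1)$. Thus $G$ is
sparse and $L(G)\to0$ by Corollary~\ref{cor:below}, while the intersection
graph of its pieces converges to $U$. The decomposition is part of the data
here, and we make no claim that it is determined by $G$.
\end{remark}

\section{Hypergraphs of codegree two}\label{sec:codegree}

Once two blocks may share two vertices, parabolas with different leading
coefficients can be used freely. The threshold of Section~\ref{sec:below} is
then the only one below rank of order $m$.

\begin{lemma}\label{lem:blowup}
Fix a linear hypergraph with $s$ edges, rank $\rho$ and line graph $F$. For all
large $m$ there is a hypergraph with $m$ edges, codegree at most $2$, rank at
most $2\rho\sqrt m+1$ and excess at most $\rho m^2/s$, whose line graph is
within cut distance $2/s$ of $F$.
\end{lemma}
\begin{proof}
Let the given edges be $e_1,\dots,e_s$. Choose a prime $q\in[\sqrt m,2\sqrt m]$
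and put $k=\lfloor m/(sq)\rfloor$. As $sk\leq q$, there are disjoint sets
$X_1,\dots,X_s\subseteq\F_q$ of size $k$. For large $m$ we can assign distinct
elements $\gamma_v\in\F_q$ to the given nodes. On the vertex set
$\bigcup_iX_i\times\F_q$, take the blocks
\[
B(v,a,b)=\Big\{(x,\ \gamma_vx^2+ax+b):\ x\in\bigcup_{i:\,v\in e_i}X_i\Big\},
\qquad a,b\in\F_q .
\]
Different indices give different polynomials of degree at most two, so two
blocks share at most two vertices. Each vertex lies in at most $\rho q$ blocks.

Two vertices with different first coordinates $x\in X_i$ and $x'\in X_j$ share
exactly $|e_i\cap e_j|$ blocks, and two with the same first coordinate share
none. So vertices in different parts share at most one block, and are adjacent
exactly as in $F$. At most $m^2/s$ ordered pairs lie inside a part, and each
shares at most $\rho$ blocks. This bounds the excess, and shows that the line
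graph is within cut distance $1/s$ of $F$. Adding fewer than $sq=o(m)$ isolated
vertices completes the proof.
\end{proof}

\begin{theorem}\label{thm:codegree}
Suppose $r(m)/\sqrt m\to\infty$.
\begin{enumerate}
\item Hypergraphs of codegree at most $2$ attain every graphon at rank $r(m)$.
\item If also $r(m)=o(m)$, then almost linear sequences attain $U$ at rank
$r(m)$ if and only if $U$ is completely positive.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, take graphs $F_s\to U$, where $F_s$ has $s$ vertices. Using
its edges as blocks, $F_s$ is the line graph of a linear hypergraph, of rank
$\rho_s$ say. Choose $m_s$ increasing so fast that, for $m\geq m_s$,
Lemma~\ref{lem:blowup} applies to $F_s$ and $2\rho_s\sqrt m+1\leq r(m)$. Use
the resulting hypergraph for $m_s\leq m<m_{s+1}$. Then $H_m\to U$.

For the second part, necessity is Theorem~\ref{thm:necessary}. If $U$ is
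completely positive, Theorem~\ref{thm:main} lets us start instead from linear
hypergraphs with line graphs $F_s\to U$ and ranks $\rho_s=o(s)$. The same
construction then has excess at most $\rho_sm^2/s=o(m^2)$.
\end{proof}

\section{Further questions}

For exactly linear hypergraphs, a completely positive graphon other than a
disjoint clique graphon needs rank of order at least $\sqrt m$, and rank
$m^{2/3}\log m$ suffices. Is rank $m^{1/2+o(1)}$ always enough? The exponent
$2/3$ arises because blocks of size about $k$ use $k$ columns and two further
coordinates, each taking about $k$ values. One coordinate adjusts the block
sizes and the other keeps the blocks apart. Reaching $1/2$ in this way would
need a single coordinate that does both. The graphon $\cos\frac\pi2(x-y)$ is a
concrete test case.

There is also the window $r\sim c\sqrt m$. Proposition~\ref{prop:nets} locates
the constant graphons in it, but we do not have a description of all the limits
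for a given $c$. Finally, it would be useful to find natural models of sparse
graphs in which the decomposition into complete subgraphs can be recovered from
the graph. For such models a completely positive graphon could be estimated
from a single observation.

\begin{thebibliography}{99}

\bibitem[Beineke and Broere(2006)]{Beineke}
Beineke, L.~W. and Broere, I. (2006). The Krausz dimension of a graph.
\textit{Utilitas Mathematica} 69, 183--194.

\bibitem[Berman and Shaked-Monderer(2003)]{Berman}
Berman, A. and Shaked-Monderer, N. (2003). \textit{Completely Positive
Matrices}. World Scientific.

\bibitem[Borgs et~al.(2008)]{Borgs}
Borgs, C., Chayes, J.~T., Lov\'asz, L., S\'os, V.~T. and Vesztergombi, K.
(2008). Convergent sequences of dense graphs I. \textit{Advances in
Mathematics} 219, 1801--1851.

\bibitem[Bose(1963)]{Bose}
Bose, R.~C. (1963). Strongly regular graphs, partial geometries and partially
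balanced designs. \textit{Pacific Journal of Mathematics} 13, 389--419.

\bibitem[Corr\'adi(1969)]{Corradi}
Corr\'adi, K. (1969). Problem at the Schweitzer competition.
\textit{Matematikai Lapok} 20, 159--162.

\bibitem[Goldreich et~al.(2000)]{GRS}
Goldreich, O., Ron, D. and Sudan, M. (2000). Chinese remaindering with errors.
\textit{IEEE Transactions on Information Theory} 46, 1330--1338.

\bibitem[Hall and Newman(1963)]{Hall}
Hall, M. and Newman, M. (1963). Copositive and completely positive quadratic
forms. \textit{Proceedings of the Cambridge Philosophical Society} 59,
329--339.

\bibitem[Haxell and R\"odl(2001)]{Haxell}
Haxell, P.~E. and R\"odl, V. (2001). Integer and fractional packings in dense
graphs. \textit{Combinatorica} 21, 13--38.

\bibitem[Holden and Ruiz(2026)]{Holden}
Holden, R. and Ruiz, L. (2026). Spectral convergence of sparse bipartite graphs
via the line-graphon. arXiv:2611.08246.

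\bibitem[Janson(2016)]{Janson}
Janson, S. (2016). Graph limits and hereditary properties. \textit{European
Journal of Combinatorics} 52, 321--337.

\bibitem[Jin et~al.(2025)]{Jin}
Jin, Z., Milojevi\'c, A., Tomon, I. and Zhang, S. (2025). From small
eigenvalues to large cuts, and Chowla's cosine problem. arXiv:2509.03490.

\bibitem[Kandanaarachchi and Ong(2024)]{KO24}
Kandanaarachchi, S. and Ong, C.~S. (2024). Graphons of line graphs.
arXiv:2409.01656.

\bibitem[Kandanaarachchi and Ong(2025)]{KO25}
Kandanaarachchi, S. and Ong, C.~S. (2025). Graphon mixtures. arXiv:2505.13864.

\bibitem[Keevash(2014)]{Keevash}
Keevash, P. (2014). The existence of designs. arXiv:1401.3665.

\bibitem[Krausz(1943)]{Krausz}
Krausz, J. (1943). D\'emonstration nouvelle d'un th\'eor\`eme de Whitney sur
les r\'eseaux. \textit{Matematikai \'es Fizikai Lapok} 50, 75--85.

\bibitem[Lidl and Niederreiter(1997)]{Lidl}
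Lidl, R. and Niederreiter, H. (1997). \textit{Finite Fields}, 2nd edn.
Cambridge University Press.

\bibitem[Lov\'asz(2012)]{Lovasz}
Lov\'asz, L. (2012). \textit{Large Networks and Graph Limits}. American
Mathematical Society.

\bibitem[Wilson(1972)]{Wilson72}
Wilson, R.~M. (1972). Cyclotomy and difference families in elementary abelian
groups. \textit{Journal of Number Theory} 4, 17--47.

\bibitem[Wilson(1974)]{Wilson74}
Wilson, R.~M. (1974). Constructions and uses of pairwise balanced designs.
\textit{Mathematical Centre Tracts} 55, 18--41.

\end{thebibliography}

\end{document}
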